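# Near Future Prediction over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine $\mathbf{Bc}^n_m$-*identifies* a computable function $f$ if almost every program it conjectures makes at most $n$ errors on the next $m$ values of $f$. Such a machine gets $m-n$ values right. Case, Chen and Jain proved that, for $0<n<m$, this guarantee cannot in general be raised by allowing a longer window. Their proof uses functions with no fixed bound on their values. We ask what happens when the values come from a fixed finite alphabet.

For $\{0,1\}$-valued functions there is a threshold at $n=m/2$. If $n\ge m/2$, a longer window still gives nothing. If $n<m/2$, the guarantee can be raised without bound, but very slowly: the largest number of correct values that can be guaranteed among the next $\ell$ is $\log^*\ell+O(1)$, where $\log^*$ is the iterated logarithm. The slowness is caused by divergent computations. For machines that conjecture only total programs, the guarantee grows linearly in $\ell$.

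For alphabets with $q\ge3$ letters the guarantee is bounded independently of $\ell$, and it stays at $m-n$ whenever $(q-1)^n>m-n$. Nevertheless, the classification of Case, Chen and Jain fails for every finite alphabet. The inclusion problem for these criteria is decidable, uniformly in the size of the alphabet.

## 1 Introduction

In inductive inference [Gol67], a machine reads $f(0),f(1),\ldots$ and conjectures programs for $f$ as it goes. If almost all of its conjectures compute finite variants of $f$, it is said to $\mathbf{Bc}^*$-identify $f$. Harrington showed that one machine can do this for all computable functions [CS83]. Case, Chen and Jain [CCJ01] called such machines *general purpose* and studied where their errors fall. For this they introduced the criterion $\mathbf{Bc}^n_m$, which allows almost every conjecture at most $n$ errors on the $m$ arguments just after the data. A divergent computation counts as an error.

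They determined all inclusions among these criteria (Theorem 2 in Section 2 below). In particular, for $0<n<m$, the ability to get $m-n$ of the next $m$ values right does not imply the ability to get $m-n+1$ of the next $\ell$ right, however large $\ell$ is. Their diagonalization defeats many predictions at once by choosing a value larger than all of them. This step is unavailable when the function records, say, the outcomes of yes-or-no experiments. It is therefore natural to ask:

> For functions over a fixed finite alphabet, can one get more values right by looking further ahead? If so, how many?

In Section 3 we reduce the question to a finite game. It follows that the inclusion problem is decidable (Corollary 8).

In Section 4 we treat two-valued functions. When $2n\ge m$, nothing can be gained (Theorem 11). When $2n<m$, any desired number of correct values can be guaranteed (Theorem 12). For example, a machine that gets 2 of the next 3 bits right can be turned into one that gets 3 of the next 27 right. Each further correct value costs our construction one more exponentiation of the window length. Our main technical result is that this is unavoidable (Theorem 14). Thus the optimal guarantee is $\log^*\ell$, up to an additive constant depending only on $m$ (Corollary 17). With total conjectures, both the threshold and the iterated logarithm disappear (Proposition 18).

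In Section 5 we show that a third letter makes the guarantee bounded (Theorem 19), although some gain is possible over every finite alphabet (Theorem 20). Hence unbounded gain is possible exactly when there are two letters and fewer than half of the predictions may be wrong (Corollary 21).

The closest earlier work, apart from [CCJ01], concerns frequency computation and parallel learning. Trakhtenbrot [Tra63] found a threshold of one half for frequency computation by total algorithms. Kummer and Stephan [KS96] used finite games to study inclusions between the parallel learning criteria of [KSVW95], and we follow their method. In those settings the algorithm answers several given questions at once. Here the windows overlap and each prediction depends on the preceding values, so earlier values can carry information to later predictions. Our upper bounds all rest on this feature. Brendle and Shelah [BS03] studied arbitrary total next-value predictors that are right at least once in almost every interval of a fixed length. In contrast with our results, their cardinal invariants do not depend on the size of the finite alphabet. Other borrowed ideas are credited where they are used.

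## 2 Notation and Preliminaries

$N$ is the set of natural numbers, and $[x,y)=\{z\in N\mid x\le z<y\}$. We fix an acceptable programming system $\varphi$. For $q\ge2$, let $Q=[0,q)$, and let $\mathcal R_q$ be the class of total computable functions with values in $Q$.

For a function or string $f$, $f[x]$ is the string $f(0)\cdots f(x-1)$. The empty string is $\Lambda$, the length of $\sigma$ is $|\sigma|$, and $\sigma\subseteq\tau$ means that $\sigma$ is a prefix of $\tau$. An undefined value is unequal to every number. Addition modulo 2 is written $\oplus$.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(t+1)=2^{\mathrm{tow}(t)}$. Then $\log^*\ell$ is the least $t$ with $\mathrm{tow}(t)\ge\ell$.

### 2.1 Near Future Identification

A *machine* $\mathbf M$ is a computable map from finite strings of numbers to programs.

**Definition 1** [CCJ01] $\mathbf M$ $\mathbf{Bc}^n_m$-*identifies* $f$ iff, for all but finitely many $x$,
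$$\mathrm{card}(\{z<m\mid \varphi_{\mathbf M(f[x])}(x+z)\ne f(x+z)\})\le n.$$
$\mathbf{Bc}^n_m$ is the collection of classes of computable functions all of whose members are $\mathbf{Bc}^n_m$-identified by one machine.

Only the partial computable function $P(\sigma,z)=\varphi_{\mathbf M(\sigma)}(|\sigma|+z)$ matters here. By the s-m-n theorem, every partial computable $P$ arises from some machine. We call such functions *predictors*, use them in place of machines, and fix an effective list $P_0,P_1,\ldots$ of them.

Any machine can be made general purpose without changing its predictions on a window of fixed length: use Harrington's conjecture outside the window. So the inclusions and noninclusions between the criteria $\mathbf{Bc}^n_m$ are the same for general purpose machines.

**Theorem 2** [CCJ01, Corollary 23] *Let $n<m$ and $n'<m'$. The inclusion $\mathbf{Bc}^n_m\subseteq\mathbf{Bc}^{n'}_{m'}$ holds iff either $n=0$, or both $n\le n'$ and $m'-n'\le m-n$.*

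For $n=0$ all the inclusions hold, so they also hold over every alphabet. From now on we assume $0<n<m$.

**Definition 3** Let $q\ge 2$ and $\ell\ge1$.

(a) $\mathbf{Bc}^n_m(q)=\{\mathcal C\subseteq\mathcal R_q\mid\mathcal C\in\mathbf{Bc}^n_m\}$.

(b) $G^{n,m}_q(\ell)=\max(\{b\le\ell\mid \mathbf{Bc}^n_m(q)\subseteq\mathbf{Bc}^{\ell-b}_\ell(q)\})$.

We usually write just $G_q(\ell)$. It is the number of correct values that can be guaranteed among the next $\ell$. It describes all the inclusions, since, for $n'<m'$,
$$\mathbf{Bc}^n_m(q)\subseteq\mathbf{Bc}^{n'}_{m'}(q)\iff m'-n'\le G_q(m').$$
By Theorem 2, the corresponding quantity for unrestricted functions is $\max(0,\min(\ell,m)-n)$.

## 3 A Game for the Inclusion Problem

Fix $q,n,m$ and $\ell$. A *word* is an element of $Q^\ell$. For $x<\ell$, let $W_x=[x,\min(x+m,\ell))$.

A *table* is a partial function $p$, with values in $Q$, on the pairs $(u,y)$ with $u\in Q^{<\ell}$ and $y\in W_{|u|}$. It represents the short range predictions. We say that $p$ *admits* a word $w$ iff, for every $x<\ell$,
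$$\mathrm{card}(\{y\in W_x\mid p(w[x],y)\neq w(y)\})\le n.$$
Two facts are immediate.

(A) A word admitted by $p$ is admitted by every extension of $p$.

(B) If $p$ admits $w$ and $w'$, and $w[x]=w'[x]$, then $w$ and $w'$ differ in at most $2n$ positions of $W_x$.

A *forecast* is a partial function $c$ from $[0,\ell)$ to $Q$. It represents one long range prediction. A position $y\in N$ is *filled* if $c(y)$ is defined, and *empty* otherwise. In particular, all positions $y\ge\ell$ are empty. Let $\mathrm{agr}(w,c)$ be the number of $y<\ell$ with $c(y)=w(y)$.

**Definition 4** For $1\le b\le\ell$, the game $\Gamma(\ell,b)$ is played by Near and Far, starting from the empty table $p$ and the empty forecast $c$. Each round has two moves.

1. Near extends $p$, possibly trivially, and names a word $w$ that is admitted by $p$ and satisfies $\mathrm{agr}(w,c)<b$.
2. Far properly extends $c$.

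The first player who cannot move loses.

Far can move at most $\ell$ times, and each player has finitely many options. So one player has a winning strategy, and both the winner and such a strategy can be computed from $q,n,m,\ell,b$.

**Theorem 5** *Fix $q,n,m$.*

*(a) If Far wins $\Gamma(\ell,b)$, then $\mathbf{Bc}^n_m(q)\subseteq\mathbf{Bc}^{\ell-b}_\ell(q)$.*

*(b) There is one class $\mathcal C\in\mathbf{Bc}^n_m(q)$ such that $\mathcal C\notin\mathbf{Bc}^{\ell-b}_\ell$ whenever Near wins $\Gamma(\ell,b)$.*

PROOF. (a) Let $P$ be a predictor. For $\sigma\in Q^*$, let $p^\sigma(u,y)=P(\sigma u,y-|u|)$ when this value is defined and lies in $Q$. The table $p^\sigma$ can be enumerated uniformly in $\sigma$.

Simulate a play as follows. At each stage of the enumeration, check whether the part of $p^\sigma$ found so far admits a word having fewer than $b$ agreements with the current forecast. If so, let Near play that table and the least such word, and let Far reply by its winning strategy.

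Far always has a reply, so this happens at most $\ell$ times. Hence the final forecast $c^\sigma$ has at least $b$ agreements with every word admitted by $p^\sigma$. The function $P'(\sigma,y)=c^\sigma(y)$ is partial computable.

If $P$ $\mathbf{Bc}^n_m$-identifies $f\in\mathcal R_q$, then for almost all $x$ the table $p^{f[x]}$ admits $f(x)\cdots f(x+\ell-1)$. Thus $P'$ $\mathbf{Bc}^{\ell-b}_\ell$-identifies $f$.

(b) Consider the codes $e=\langle i,\ell,b\rangle$ such that Near wins $\Gamma(\ell,b)$. They form a decidable set. An *$e$-root* is a string
$$0^e\,1\,0^m\,w_1\,0^m\cdots w_k\,0^m\qquad(k\ge0,\ w_1,\ldots,w_k\in Q^\ell).$$

For an $e$-root $\sigma$ and $y<\ell$, let $c^\sigma(y)=P_i(\sigma,y)$ when this value is defined and lies in $Q$. Let $r(\sigma)\le\ell$ be the size of the domain of $c^\sigma$.

We attach a play to $\sigma$. Near follows a winning strategy computed from $e$. Far adds the entries of $c^\sigma$ one at a time, as they appear in a fixed effective enumeration. In this play Near names words $w^\sigma_0,\ldots,w^\sigma_{r(\sigma)}$ and builds a table $p^\sigma$. These can be enumerated uniformly in $\sigma$. By (A), $p^\sigma$ admits all the named words. Also
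$$\mathrm{agr}(w^\sigma_{r(\sigma)},c^\sigma)<b.\tag{1}$$

Define the *good* roots inductively. The root $0^e10^m$ is good. If $\sigma$ is good and $j\le r(\sigma)$, then $\sigma w^\sigma_j0^m$ is good. The good roots form an r.e. set. Let $\mathcal C$ consist of the $f\in\mathcal R_q$ having infinitely many good roots as prefixes.

**Claim 6** $\mathcal C\in\mathbf{Bc}^n_m$.

PROOF. Let $\tau$ be a prefix of some $f\in\mathcal C$, long enough to contain the initial $0^e1$. From $\tau$ we can compute an $e$-root $\sigma\subseteq f$ and a string $u$ such that either

- $\tau=\sigma u$ and $|u|<\ell$, or
- $\sigma=\tau0^j$ with $1\le j\le m$, and $u=\Lambda$.

For $z<m$, put $y=|\tau|+z-|\sigma|$. Let $P(\tau,z)=p^\sigma(u,y)$ if $0\le y<\ell$, and let $P(\tau,z)=0$ otherwise.

Predictions of the second kind fall in the blocks $0^m$, and so are correct. For those of the first kind, $y\in W_{|u|}$. The word following $\sigma$ in $f$ extends $u$ and is admitted by $p^\sigma$. So at most $n$ predictions are wrong. □ (Claim 6)

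The next claim fixes a maximal number of convergent computations, a device also used in [CCJ01, Theorem 11].

**Claim 7** *If Near wins $\Gamma(\ell,b)$, then no $P_i$ $\mathbf{Bc}^{\ell-b}_\ell$-identifies every member of $\mathcal C$.*

PROOF. Let $e=\langle i,\ell,b\rangle$. Choose a good $e$-root $\tau_0$ for which
$$r=\max(\{r(\sigma)\mid\sigma\supseteq\tau_0,\ \sigma\text{ good}\})$$
is as small as possible. Then every good root extending $\tau_0$ has a good extension $\sigma$ with $r(\sigma)=r$, and none with $r(\sigma)>r$.

Given $\tau_k$, search for a good $\sigma_k\supseteq\tau_k$ with $r(\sigma_k)\ge r$. This search is effective and succeeds, and necessarily $r(\sigma_k)=r$. Put $\tau_{k+1}=\sigma_kw^{\sigma_k}_r0^m$.

The function $f=\bigcup_k\tau_k$ is computable and belongs to $\mathcal C$. By (1), at every $\sigma_k$ the predictor $P_i$ gets fewer than $b$ of the next $\ell$ values of $f$ right. □ (Claim 7)

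The two claims give (b). □ (Theorem 5)

**Corollary 8** *Far wins $\Gamma(\ell,b)$ iff $b\le G_q(\ell)$. Hence the relation $\mathbf{Bc}^n_m(q)\subseteq\mathbf{Bc}^{n'}_{m'}(q)$ is decidable in its five parameters.*

All our strategies for Near have the following form. A *history* $h$ is a list, without repetitions, of the entries of a forecast $c_h$. A *decoder* is a deterministic procedure which, given $(u,y)$, reads a history one entry at a time and may output a letter. It cannot test whether the history has ended: if it asks for an entry that is not there, it gives no output. Its outputs on $h$ form a table $p_h$, and extending $h$ extends $p_h$.

**Lemma 9** *Suppose there is a decoder such that, for every history $h$, the table $p_h$ admits a word $w$ with $\mathrm{agr}(w,c_h)\le B$. Then $G_q(\ell)\le B$.*

PROOF. We may assume $B<\ell$. Near keeps a history $h$, appending the new entries after each move of Far. It plays $p_h$ and the corresponding word. So Near can always move in $\Gamma(\ell,B+1)$. □

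Note that $w$ is chosen with knowledge of the whole history. It can therefore be used to tell the decoder how long to wait.

**Proposition 10** *If $\ell\le m$, then $G_q(\ell)=\max(0,\ell-n)$. If $\ell\ge m$, then $G_q(\ell)\ge m-n$.*

PROOF. For the lower bounds, keep the given machine. For the upper bound, use the decoder that always outputs 0. Choose $w$ to disagree with $c_h$ on the first $\min(n,\ell)$ positions and to be 0 elsewhere. □

So the alphabet can matter only when $\ell>m$.

## 4 Predicting Two-Valued Functions

In this section $q=2$. We first show that a longer window is useless when half of the predictions may be wrong.

**Theorem 11** *If $2n\ge m$, then $G_2(\ell)=m-n$ for all $\ell\ge m$.*

PROOF. Put $a=m-n$, so that $2a\le m$. By Proposition 10, it suffices to apply Lemma 9 with $B=a$.

Given a history with forecast $c$, define $g(y)$ for $y=\ell-1,\ell-2,\ldots,0$ by
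$$g(y)=\begin{cases}g(y+a)\oplus c(y+a)\oplus1,&\text{if }y+a\text{ is filled};\\0,&\text{otherwise.}\end{cases}$$
Put $g(y)=0$ for $y<0$, and let $w(y)=g(y)\oplus g(y-a)$. If $y\ge a$ is filled, then $w(y)=c(y)\oplus1$. Thus $\mathrm{agr}(w,c)\le a$.

We have $g(y)=w(y)\oplus w(y-a)\oplus w(y-2a)\oplus\cdots$, where the sum runs over nonnegative arguments. So $w[x]$ determines $g(y)$ for all $y<x$. Given $w[x]$ and $y\in W_x$, the decoder acts as follows.

1. If $y<x+a$, it outputs $g(y-a)$.
2. If $x+a\le y<x+2a$, it waits for $c(y)$ and outputs $c(y)\oplus1$.
3. Otherwise it gives no output.

Consider $y\in W_x$ with $y<x+a$. If $y+a$ is filled, the prediction at $y+a$ is correct. If not, then $g(y)=0$, and the prediction at $y$ is correct.

Hence each of the $a$ pairs $\{y,y+a\}$ with $x\le y<x+a$ contains at most one error in $W_x$. At most $m-2a$ positions of $W_x$ lie outside these pairs. So there are at most $m-a=n$ errors, and $w$ is admitted. □

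Below the threshold, Far can use the fact that exactly one binary string disagrees everywhere with a given one.

**Theorem 12** *Suppose $2n<m$. Let $D_0=m$ and $D_{j+1}=D_j+m2^{D_j}$. If $\ell\ge D_t$, then $G_2(\ell)\ge m-n+t$. Consequently, for all $\ell\ge m$,*
$$G_2(\ell)\ge m-n+\log^*\ell-\log^*(3m)-1.$$

PROOF. We give a strategy for Far in $\Gamma(\ell,m-n+t)$. For $j<t$, divide $I_j=[D_j,D_{j+1})$ into $2^{D_j}$ consecutive *zones* of length $m$. When Near plays $p$ and $w$, Far does the following.

1. It sets $c(y)=p(\Lambda,y)$ for each $y<m$ at which this value is defined.
2. For each $j<t$ such that $w$ has no agreement with $c$ in $I_j$, it copies $w$ into $c$ on the leftmost empty zone of $I_j$. In this case we say that $w$ *calls on* $I_j$.

**Claim 13** *Step 2 always finds an empty zone.*

PROOF. There are as many zones in $I_j$ as there are strings of length $D_j$. So it suffices to show that the words in two different calls on $I_j$ have different prefixes of length $D_j$.

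Suppose that $w$ calls on $I_j$ and is copied on the zone $[x,x+m)$. Suppose that later $w'$ calls on $I_j$, with $w'[D_j]=w[D_j]$. The interval $[D_j,x)$ was already filled when $w$ was named. Both words disagree with $c$ throughout that interval. Since they are binary, $w[x]=w'[x]$.

By (A) and (B), $w$ and $w'$ agree in at least $m-2n\ge1$ positions of $[x,x+m)$. There $c$ equals $w$. So $w'$ has an agreement with $c$ in $I_j$, a contradiction. □ (Claim 13)

After Far's action, $w$ has at least $m-n$ agreements with $c$ in $[0,m)$, and at least one in each $I_j$. Before it, $w$ had fewer than $m-n+t$ agreements. So $c$ has been properly extended. Thus Far can always move, and wins.

For the last statement, note that
$$D_{j+1}+2m\le(3m+1)2^{D_j}\le2^{D_j+2m}.$$
Hence $D_t\le\mathrm{tow}(t+\log^*(3m))$. Take $t=\log^*\ell-\log^*(3m)-1$. If $t\ge0$, then $D_t\le\mathrm{tow}(\log^*\ell-1)<\ell$. If $t<0$, use Proposition 10. □ (Theorem 12)

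For $m=3$ and $n=1$ we have $D_1=27$, so $\mathbf{Bc}^1_3(2)\subseteq\mathbf{Bc}^{24}_{27}(2)$. By Theorem 2, this inclusion fails for unrestricted functions.

The next theorem shows that no strategy does better than this one by more than an additive constant. We use the counting argument of Bārzdiņš [Bār68]: a decoder that knows how many positions of a finite set are filled can wait until they have all appeared, and then knows $c$ on that set.

Near sends such counts to the decoder by flipping bits. A flip at an empty position is free, while a flip at a filled position costs one agreement. This resembles writing into a memory with defective cells [KT74]. The idea of the proof is that a long stretch is useful to Near in either of two cases. If it has few empty positions, their number is short to describe, and the location of one flip in the stretch carries a long message. If it has many, they provide many free flips.

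**Theorem 14** *For all $0<n<m$ and all $\ell\ge 1$, $G_2(\ell)\le\log^*\ell+16m(m+1)$.*

PROOF. Let $T_0=m+1$, $T_{t+1}=2^{T_t}$ and $k_t=8T_t$. Since $m\ge2$, we have $6144m^2\le2^{5(m+1)}$. Therefore
$$12m^2k_{t+1}^3=6144m^2\,2^{3T_t}\le2^{k_t}.\tag{2}$$

*Cell* $i$ is the set of positions $[im,(i+1)m)$. The first $2k_0$ cells form *stage 0*. Both the construction and the decoder ignore all entries of the history in stage 0, and treat those positions as empty. This costs at most $2k_0m=16m(m+1)$ agreements. Fix a history, and let $c$ be the forecast given by its remaining entries.

A cell is *open* if it contains an empty position. Its *key* is its first empty position if it is open, and its first position otherwise. Define
$$\bar c(y)=\begin{cases}1-c(y),&\text{if }y\text{ is filled};\\0,&\text{otherwise.}\end{cases}$$
We will *mark* certain cells. The word $w$ is obtained from $\bar c$ by flipping the key of every marked cell and keeping the first $\ell$ positions.

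*The stages.* We divide the remaining cells into consecutive stages $t=1,2,\ldots$. Suppose stage $t$ begins at cell $s$, and write $k=k_t$. For $1\le i\le k$, let $B_i$ be the set of cells $[s+2^i,s+2^{i+1})$. Let $j$ be the least such $i$ for which $B_i$ has at least $2k$ open cells. If there is none, let $j=k+1$.

The *head* of the stage is the set of cells $[s,s+2^j)$. If $j\le k$, the stage also has a *tail*, namely $B_j$. The stage consists of its head and its tail, if any.

The head consists of two cells together with $B_1,\ldots,B_{j-1}$. So it has at most $2+k(2k-1)\le2k^2$ open cells. Let $z\le2mk^2$ be the number of empty positions in the head.

If there is a tail, it has fewer than $m2^j$ filled positions. Write their number as
$$2mv+r,\qquad 0\le v<2^{j-1},\quad0\le r<2m.$$
If there is no tail, put $r=0$.

The number of possible triples $(j,z,r)$ is at most
$$(k+1)(2mk^2+1)\,2m\le12m^2k^3\le2^{k_{t-1}},$$
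by (2). Using a coding fixed independently of the history, represent the triple by a number $\alpha_t<2^{k_{t-1}}$. The stages and the numbers $\alpha_t$ have now been defined from $c$ alone, without reference to marks.

*The marks.* Stage $t$ records $\alpha_{t+1}$ as follows.

1. In stage 0, for each $i<k_0$, mark cell $2i$ iff bit $i$ of $\alpha_1$ is 1.
2. In a stage $t\ge1$ without a tail, mark cell $s+2\alpha_{t+1}$. It lies in the head, which has $2^{k+1}$ cells.
3. In a stage $t\ge1$ with a tail, mark cell $s+2v$, which lies in the head. Let $e_0<\cdots<e_{2k-1}$ be the first $2k$ open cells of the tail. For each $i<k$, mark $e_{2i}$ iff bit $i$ of $\alpha_{t+1}$ is 1.

Call stage 0, the heads and the tails the *pieces*. No two marked cells in one piece are adjacent, and the last cell of a piece is never marked. Hence no two marked cells at all are adjacent.

**Claim 15** *There is one decoder which, for every history, outputs $\bar c(y)$ on $(w[x],y)$ for all $x<\ell$ and $y\in W_x$.*

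PROOF. The decoder goes through the pieces from left to right. For each it finds the extent of the piece and the restriction of $c$ to it. For stage 0 both are known in advance. Suppose it has this information, and also the marks, for all pieces before a given one. There are two cases.

*Case 1: The given piece is the head of stage $t$.* The marks in the preceding piece give $\alpha_t$, and hence $(j,z,r)$. The head has $2^j$ cells and $m2^j-z$ filled positions. The decoder reads the history until that many entries in the head have appeared. It also knows from $j$ whether a tail follows.

*Case 2: The given piece is a tail.* The decoder already knows $j$ and $r$, and the mark in the head gives $v$. It reads the history until $2mv+r$ entries in the tail have appeared.

It remains to show that the marks are available when they are needed. Let $x$ lie in cell $i$, so that $W_x$ lies in cells $i$ and $i+1$. Suppose the decoder has just found $c$ on a piece whose last cell is $i'$.

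If $i'\ge i+1$, it knows $\bar c$ on $W_x$, and outputs $\bar c(y)$. If $i'\le i$, then every cell of the piece except possibly the last lies entirely below $x$. Comparing $w[x]$ with $\bar c$ on the cells before the last reveals their marks. The last cell is unmarked. So the decoder knows all marks in the piece, and proceeds to the next one. □ (Claim 15)

At most one of two adjacent cells is marked. So $w$ differs from $\bar c$ in at most one position of each $W_x$. Since $n\ge1$, the decoder's table admits $w$.

**Claim 16** $\mathrm{agr}(w,c)\le\log^*\ell$.

PROOF. An agreement can occur only at the key of a marked cell that is not open. Stage 0 has no such cell. Every later stage has at most one, namely the marked cell in its head.

Stage $t$ has at least $2k_t\ge\mathrm{tow}(t)$ cells, whether or not it has a tail. So the stages with $t>\log^*\ell$ contain no position below $\ell$. □ (Claim 16)

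Adding the ignored entries of stage 0 and applying Lemma 9 gives the bound. □ (Theorem 14)

The following corollary answers our question for two-valued functions.

**Corollary 17** *Let $0<n<m\le\ell$. Then*
$$G^{n,m}_2(\ell)=\begin{cases}m-n,&\text{if }2n\ge m;\\ \log^*\ell+O(1),&\text{if }2n<m,\end{cases}$$
*where the constant depends only on $m$. Moreover, one class in $\mathbf{Bc}^n_m(2)$ witnesses the upper bounds for all $\ell$ simultaneously.*

PROOF. Combine Theorems 11, 12, 14 and 5(b). □

The decoders above depend on being allowed to wait forever. A machine is *Popperian* if all its conjectures compute total functions [CS83, CJNM94]. For such machines, a standard covering argument gives a much larger guarantee, even from one correct value in $m$.

**Proposition 18** *For each $m$ there is an $\varepsilon>0$ such that the following holds for all sufficiently large $\ell$. If a Popperian machine $\mathbf{Bc}^{m-1}_m$-identifies every member of $\mathcal C\subseteq\mathcal R_2$, then some Popperian machine $\mathbf{Bc}^{\ell-\lceil\varepsilon\ell\rceil}_\ell$-identifies every member of $\mathcal C$.*

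PROOF. Let $P$ be the total predictor of the given machine. For a binary string $\sigma$, let $A_\sigma$ be the set of words $w$ such that, for each $i<\lfloor\ell/m\rfloor$, some $z<m$ satisfies $P(\sigma\, w[im],z)=w(im+z)$. The set $A_\sigma$ can be computed from $\sigma$. Given the preceding blocks, at least one string is excluded in each block of length $m$. So
$$\mathrm{card}(A_\sigma)\le2^\ell(1-2^{-m})^{\lfloor\ell/m\rfloor}.$$

Let $H$ be the binary entropy function. Choose a rational $\varepsilon\in(0,1/2)$ with $2^{mH(\varepsilon)}(1-2^{-m})<1$. At most $2^{H(\varepsilon)\ell}$ words agree with a given word in at most $\varepsilon\ell$ positions. Hence, once $\ell$ exceeds a bound depending only on $m$, some word agrees with every member of $A_\sigma$ in more than $\varepsilon\ell$ positions.

The new machine predicts the least such word on the window, and 0 elsewhere. On nonbinary data it conjectures the zero function. For $f\in\mathcal C$ and almost all $x$, the word $f(x)\cdots f(x+\ell-1)$ lies in $A_{f[x]}$. □

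## 5 Predicting Functions with Three or More Values

With three letters, Near can pass information through a filled position without agreeing with the forecast. We use this to transmit one number whose successive digits determine successive parts of the forecast. The decoding is Chaitin's argument that the digits of the halting probability decide the halting problem [Cha75].

**Theorem 19** *Let $q\ge3$ and $R=(q-1)^n$. Let $K$ be the least positive integer with $m-n\le(R-1)R^{K-1}$. Then, for all $\ell$,*
$$G_q(\ell)\le K(m-n).$$
*In particular, if $(q-1)^n>m-n$, then $G_q(\ell)=m-n$ for all $\ell\ge m$.*

PROOF. Again let cell $i$ be $[im,(i+1)m)$. Call its first $n$ positions *control positions* and the others *data positions*. Every window contains at most $n$ control positions.

Fix a history with forecast $c$. An entry at a data position of cell $i\ge K$ has *weight* $R^{-i}$. All other entries have weight 0. Let $\Omega$ be the total weight. There are only finitely many entries, so
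$$\Omega<(m-n)\sum_{i\ge K}R^{-i}=\frac{m-n}{(R-1)R^{K-1}}\le1.$$
Let $\Omega=\sum_{i\ge0}\delta_iR^{-(i+1)}$ be its terminating expansion in base $R$. Let $w$ consist of the first $\ell$ letters of the following sequence.

1. In the control positions of cell $i$, write $\delta_i$ as $n$ digits in base $q-1$. However, if the digit intended for position $y$ equals $c(y)$, write the spare letter $q-1$ instead.
2. In the data positions of cells $i<K$, write 0.
3. In any other data position $y$, write 1 if $c(y)=0$, and write 0 otherwise.

Agreements with $c$ arise only from rule 2. Thus $\mathrm{agr}(w,c)\le K(m-n)$.

By Lemma 9, it suffices to give a decoder that is correct on $(w[x],y)$ for every data position $y\in W_x$. Let $y$ lie in cell $i$. If $i<K$, the decoder outputs 0.

Otherwise, $x>y-m\ge(i-1)m+n$, so $w[x]$ includes all control positions of cells $0,\ldots,i-1$. The decoder recovers the digits intended for these positions. Where it sees the spare letter, it waits for the entry of $c$ at that position, which exists and is the intended digit. It thus obtains
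$$\Omega'=\sum_{j<i}\delta_jR^{-(j+1)},\qquad\text{and}\qquad\Omega'\le\Omega<\Omega'+R^{-i}.$$

It then reads the history until the entries read have total weight at least $\Omega'$. The unread entries have total weight less than $R^{-i}$. So none of them is at a data position of cell $i$, and the decoder can compute $w(y)$ by rule 3.

Finally, if $R>m-n$, then $K=1$, and Proposition 10 gives equality. □

Thus, for the inclusions of a fixed $\mathbf{Bc}^n_m$ in the other criteria, Theorem 2 already holds over $m+1$ letters. It holds over three letters when $2^n>m-n$. The next theorem shows that no single finite alphabet works for all $n$ and $m$.

**Theorem 20** *Let $q\ge2$ and $n,d\ge1$. For all sufficiently large $m$, $G_q^{n,m}(2m)\ge m-n+d$.*

PROOF. Let $x_0=0$ and $x_{j+1}=x_j+(2n+d)q^{x_j}$. Suppose $m\ge x_{2n+1}$. For each $j\le2n$, divide $[m+x_j,m+x_{j+1})$ into zones $Z(j,u)$ of length $2n+d$, one for each $u\in Q^{x_j}$. With $\ell=2m$, each $Z(j,u)$ is contained in $W_{x_{j+1}}$.

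We give a strategy for Far in $\Gamma(2m,m-n+d)$. Let $w_0$ be the first word named. By (A) and (B), every named word $w$ differs from $w_0$ in at most $2n$ positions of $[0,m)$. So there is a least $j\le2n$ such that $w$ equals $w_0$ on $[x_j,x_{j+1})$. Assign the zone $Z(j,w[x_j])$ to $w$.

When $w$ is named, Far copies the defined values of $p(\Lambda,\cdot)$ into $c$. If the zone assigned to $w$ is empty, Far also copies $w$ into $c$ on that zone.

Afterwards $w$ has at least $m-n$ agreements with $c$ in $[0,m)$. Its zone holds a copy of some named word $w'$ assigned to the same zone, possibly $w$ itself. Both words have the same prefix of length $x_j$, and both equal $w_0$ on $[x_j,x_{j+1})$. So $w[x_{j+1}]=w'[x_{j+1}]$. By (A) and (B), they agree in at least $d$ positions of the zone.

Thus $\mathrm{agr}(w,c)\ge m-n+d$, so $c$ has been properly extended. Far can always move, and wins. □

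**Corollary 21** *Let $q\ge2$ and $0<n<m$. The following are equivalent.*

*(a) $G^{n,m}_q$ is unbounded.*

*(b) For every $\mathcal C\in\mathbf{Bc}^n_m(q)$ and every $b\ge1$, there is an $\ell\ge b$ with $\mathcal C\in\mathbf{Bc}^{\ell-b}_\ell$.*

*(c) $q=2$ and $2n<m$.*

PROOF. By definition, (a) implies (b). Applying (b) to the class of Theorem 5(b), and using Corollary 8, gives (a). Theorems 11, 12 and 19 show that (a) and (c) are equivalent. □

## 6 Conclusions

The inclusions among the near future criteria of [CCJ01] depend on the alphabet, and over no finite alphabet are they the same as for unrestricted functions. A longer window yields arbitrarily many correct values exactly when the functions are two-valued and a strict majority of the short range predictions is required to be correct. In that case a window of length $\ell$ yields $\log^*\ell+O(1)$ correct values, and this is optimal.

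Every value $G^{n,m}_q(\ell)$ can be computed from the game, but two finer questions remain. For $q=2$ and $2n<m$, we have bounded the additive term without determining it. For $q\ge3$ and $(q-1)^n\le m-n$, we have shown that the largest possible guarantee is finite, but have no closed formula for it.
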